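# A Short Proof of the Convergence Estimate for Adaptive Mirror Prox with Relatively Strongly Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ablaev, Titov, Stonyakin, Alkousa and Gasnikov obtained a convergence estimate for an adaptive method without restarts for Minty variational inequalities with relatively strongly monotone operators. We give a simpler proof of this estimate, which compares two values of the function minimized in an iteration. The proof needs no three-point expansions and no passage from weak to strong solutions, and it applies directly to discontinuous operators. It also gives the estimate in closed form, with an error term of at most $\delta/\mu$ for any sequence of accepted steps.

**Keywords:** Variational inequality. Relative strong monotonicity. Mirror Prox. Bregman divergence. Adaptive method.

## Introduction

Let $X$ be a closed convex subset of a finite-dimensional space $E$, and let $g:X\to E^*$. A point $z_*\in X$ solves the Minty variational inequality if
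$$
\langle g(x),z_*-x\rangle\leqslant 0\qquad \forall x\in X. \tag{1}
$$
Fix a convex, continuously differentiable function $d$ on $E$, with Bregman divergence
$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\geqslant0 .
$$
For $\mu>0$, the operator $g$ is *$\mu$-relatively strongly monotone* if, for all $x,y\in X$,
$$
\langle g(y)-g(x),y-x\rangle\geqslant \mu V(y,x)+\mu V(x,y)=\mu\langle\nabla d(y)-\nabla d(x),y-x\rangle. \tag{2}
$$
It is *generalized relatively smooth*, with parameters $L>0$ and $\delta\geqslant0$, if, for all $x,y,z\in X$,
$$
\langle g(y)-g(z),y-x\rangle\leqslant LV(y,z)+LV(x,y)+\delta. \tag{3}
$$
When $\delta>0$, such an operator may be discontinuous.

The methods considered here descend from Nemirovski's Mirror Prox [10]. Carmon, Jin, Sidford and Tian [3, Sect. 5.3] exploited strong monotonicity by adding a second divergence, centered at the intermediate point. Cohen, Sidford and Tian [5, Appendix D.1] proved linear convergence of such a method under (2) and (3), for $\delta=0$, a constant step and a strong solution. Related analyses appear in [6, 7, 12].

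Ablaev et al. [1] made this method adaptive and allowed $\delta>0$. Their central result on avoiding restarts is [1, Theorem 3], and this is the theorem we reprove. Its proof was published in [2, Theorem 2] and follows [5]. That argument is the simplest earlier one known to us.

Sect. 1 contains the theorem, the new proof and a comparison with the earlier proof. Sect. 2 derives the other convergence estimates of [1] for methods without restarts. Sect. 3 concerns the restarted method. Our contributions are the following.

- We prove [1, Theorem 3], with its hypotheses and constants unchanged, by evaluating one function at two points.
- We handle the weak solution (1) through the sign of a derivative along a segment. No continuity of $g$ is required.
- We show that the same argument covers restarts. The restart theorem of [1] needs a correction to the algorithm, which we supply.

Only one auxiliary fact is needed. *If $f-cd$ is affine for some $c>0$, and $p$ minimizes $f$ on $X$, then*
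$$
f(x)\geqslant f(p)+cV(x,p)\qquad\forall x\in X. \tag{4}
$$
Indeed, $f(x)=f(p)+\langle\nabla f(p),x-p\rangle+cV(x,p)$ by the definition of $V$, and the middle term is nonnegative at a minimizer. This is the classical proximal inequality of Chen and Teboulle [4]. See [8] for its use with two centers.

## 1 Convergence of the Adaptive Method without Restarts

The following method is [1, Algorithm 3]. There $z_0$ minimizes $d$ on $X$, but any starting point will do. As in [1], the auxiliary problems are assumed to have solutions. Any of their minimizers may be chosen.

> **Algorithm 1.** Adaptive Mirror Prox without restarts [1].
>
> **Input:** $z_0\in X$, $L_0>0$, $\mu>0$, $\delta\geqslant0$.
>
> For $k=0,1,\dots$, let $L_{k+1}$ be the first of the numbers $L_k/2,\ L_k,\ 2L_k,\dots$ for which the points
> $$w_k\in\operatorname*{arg\,min}_{x\in X}\{\langle g(z_k),x\rangle+L_{k+1}V(x,z_k)\}, \tag{5}$$
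> $$z_{k+1}\in\operatorname*{arg\,min}_{x\in X}\{\langle g(w_k),x\rangle+L_{k+1}V(x,z_k)+\mu V(x,w_k)\} \tag{6}$$
> pass the test
> $$\langle g(z_k)-g(w_k),z_{k+1}-w_k\rangle\leqslant L_{k+1}\big(V(w_k,z_k)+V(z_{k+1},w_k)\big)+\delta. \tag{7}$$

Put $P_k=\prod_{i=1}^k(1+\mu/L_i)^{-1}$, with $P_0=1$.

**Theorem 1** ([1, Theorem 3]). *Let $g$ satisfy (2), and let $z_*$ solve (1). Then the iterates of Algorithm 1 satisfy*
$$
V(z_*,z_{k+1})\leqslant P_{k+1}V(z_*,z_0)+(1-P_{k+1})\frac{\delta}{\mu}. \tag{8}
$$
*Equivalently, in the form stated in [1],*
$$
V(z_*,z_{k+1})\leqslant P_{k+1}V(z_*,z_0)+\frac{\delta}{L_{k+1}+\mu}+\sum_{j=1}^{k}\frac{\delta}{L_j+\mu}\prod_{i=j+1}^{k+1}\Big(1+\frac{\mu}{L_i}\Big)^{-1}. \tag{9}
$$

*Proof.* Write $z,w,z^+,M$ for $z_k,w_k,z_{k+1},L_{k+1}$. By (6), the point $z^+$ minimizes over $X$ the function
$$
\psi(x)=m(x)+MV(x,z),\qquad\text{where}\quad m(x)=\langle g(w),x-w\rangle+\mu V(x,w).
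$$

*The value at $z_*$.* Let $x=z_*+t(w-z_*)$ with $0<t<1$. Since $w-x$ is a positive multiple of $x-z_*$, conditions (2) and (1) give
$$
\langle\nabla m(x),w-x\rangle=\langle g(w)-\mu\nabla d(w)+\mu\nabla d(x),w-x\rangle\geqslant\langle g(x),w-x\rangle\geqslant0. \tag{10}
$$
So $m$ is nondecreasing along the segment from $z_*$ to $w$, and $m(z_*)\leqslant m(w)=0$. Hence $\psi(z_*)\leqslant MV(z_*,z)$.

*The value at $z^+$.* Apply (4) to problem (5), and then use (7):
$$
\langle g(z),z^+-w\rangle+MV(z^+,z)\geqslant MV(w,z)+MV(z^+,w)\geqslant\langle g(z)-g(w),z^+-w\rangle-\delta. \tag{11}
$$
The terms with $g(z)$ cancel. Since $V(z^+,w)\geqslant0$, we get $\psi(z^+)\geqslant-\delta$.

*Comparison of the two values.* The function $\psi-(M+\mu)d$ is affine, so (4) gives
$$
(M+\mu)V(z_*,z^+)\leqslant\psi(z_*)-\psi(z^+)\leqslant MV(z_*,z)+\delta. \tag{12}
$$
For $e_k=V(z_*,z_k)-\delta/\mu$, this reads $e_{k+1}\leqslant(1+\mu/L_{k+1})^{-1}e_k$. Hence $e_{k+1}\leqslant P_{k+1}e_0$, which is (8).

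The right-hand sides of (8) and (9) are equal, because the error terms in (9) add up to
$$
\sum_{j=1}^{k+1}\frac{\delta}{L_j+\mu}\,\frac{P_{k+1}}{P_j}=\frac{\delta}{\mu}P_{k+1}\sum_{j=1}^{k+1}\Big(\frac1{P_j}-\frac1{P_{j-1}}\Big)=\frac\delta\mu(1-P_{k+1}).\qquad\square
$$

**Remark 1 (comparison with the earlier proof).** The argument of [2, 5] reaches the one-step inequality in two stages.

1. It expands the optimality conditions by the three-point identity for the triples $(z^+,w,z)$, $(z_*,z^+,z)$ and $(z_*,z^+,w)$. The two resulting inequalities [2, (27), (28)] are added, regrouped and combined with (7) to bound $\langle g(w),w-z_*\rangle-\mu V(z_*,w)$ from above.
2. It uses the nonnegativity of this quantity. That is immediate for a *strong* solution, meaning one with $\langle g(z_*),x-z_*\rangle\geqslant0$ on $X$, which is the setting of [5]. In [2] it is used for a solution of (1) without proof. To complete that step along the usual lines, one needs Minty's lemma [9], which assumes continuity of $g$ along segments, or a separate limiting argument.

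The proof above uses the same optimality conditions and arrives at the same inequality (12). It avoids the expansions of the first stage by keeping $\psi$ whole, so that the solution appears only in (10) and the line search only in (11). The line (10) replaces the entire second stage. It borrows Minty's idea of testing along a segment, but it never evaluates $g(z_*)$.

Thus, if a strong solution is assumed, the saving is in the algebra alone. For the theorem as stated, the passage from weak to strong solutions disappears as well.

**Remark 2.** A solution of (1) need not be strong, even under (2) and (3). Take $X=[-1,1]$ and $d(x)=x^2/2$. Let $g(x)=x+1$ for $x\geqslant0$ and $g(x)=x-1$ for $x<0$. Then (2) holds with $\mu=1$. For every $\delta>0$, condition (3) holds with $L=1+2/\delta$, since
$$
(|y-z|+2)\,|y-x|\leqslant V(y,z)+(1+2/\delta)V(x,y)+\delta .
$$
The point $z_*=0$ solves (1), but $g(0)\,x<0$ for $x<0$.

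**Remark 3.** Rules (5) and (7) serve only to ensure that $\min_X\psi\geqslant-\delta$. Theorem 1 therefore holds for any choice of $w_k\in X$ and $L_{k+1}>0$ with this property. For $\mu=\delta=0$, this is the step condition underlying Nemirovski's analysis [10]. The Euclidean version of $m$ occurs in the merit function of Nesterov and Scrimali [11].

## 2 Convergence Rates under the Generalized Smoothness Condition

Smoothness is needed only to control the line search. The estimates of [1] that contain $L$ rely on the bound $L_i\leqslant2L$. The corresponding assumption $L_0\leqslant2L$ is made explicit in [2].

**Corollary 1.** *In the setting of Theorem 1, suppose that (3) holds and $L_0\leqslant2L$. Then every line search terminates, $L_k\leqslant2L$ for all $k$, and*
$$
V(z_*,z_N)\leqslant\Big(1+\frac{\mu}{2L}\Big)^{-N}V(z_*,z_0)+\frac\delta\mu. \tag{13}
$$
*If also $\mu\leqslant2L$, $V(z_*,z_0)\leqslant R_0^2$ and $0<\varepsilon<R_0^2$, then $V(z_*,z_N)\leqslant\varepsilon+\delta/\mu$ for*
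$$
N=\Big\lceil\frac{2L}{\mu}\log_2\frac{R_0^2}{\varepsilon}\Big\rceil. \tag{14}
$$

*Proof.* By (3), every trial value that is at least $L$ passes (7). Either $L_{k+1}=L_k/2$, or the value $L_{k+1}/2$ was rejected and is therefore less than $L$. By induction $L_k\leqslant2L$, and (8) gives (13). For (14), use $1+t\geqslant2^t$ on $[0,1]$ with $t=\mu/(2L)$. $\square$

For $\delta=0$, estimates (8) and (13) are the two assertions of [1, Corollary 1]. The next statement concerns [1, Algorithm 5].

**Corollary 2.** *In the setting of Theorem 1, replace $\delta$ by $L_{k+1}\delta$ in the test (7). Then*
$$
V(z_*,z_{k+1})\leqslant P_{k+1}V(z_*,z_0)+\delta\sum_{j=1}^{k+1}\prod_{i=j}^{k+1}\Big(1+\frac\mu{L_i}\Big)^{-1}. \tag{15}
$$
*If $L_1,\dots,L_{k+1}\leqslant2L$, then*
$$
V(z_*,z_{k+1})\leqslant\Big(1+\frac\mu{2L}\Big)^{-(k+1)}V(z_*,z_0)+\frac{2L\delta}{\mu}. \tag{16}
$$

*Proof.* Inequality (12), with $M\delta$ in place of $\delta$, gives
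$$
V(z_*,z_{k+1})\leqslant(1+\mu/L_{k+1})^{-1}\big(V(z_*,z_k)+\delta\big).
$$
Induction yields (15). Then (16) follows from $\sum_{n\geqslant1}(1+\mu/(2L))^{-n}=2L/\mu$. $\square$

**Remark 4.** These bounds imply both estimates of [1, Theorem 4]: omit the factor $i=j$ from each product in (15), and add $\delta$ to the right-hand side of (16). As in Corollary 1, the bound $L_i\leqslant2L$ is guaranteed if $L_0\leqslant2L$ and (3) holds with $L\delta$ in place of $\delta$. For $L\geqslant1$, condition (3) itself suffices.

## 3 Application to the Restarted Method

Deleting $\mu V(x,w_k)$ from (6) gives the Universal Mirror Prox iteration. The restarted method [1, Algorithm 2] runs it in stages. A stage ends once $\sum_k1/L_{k+1}\geqslant\Omega/\mu$, where $d\leqslant\Omega/2$ on the unit ball. The next stage starts from the last iterate, with a recentered and rescaled prox-function. Theorem 2 of [1] asserts accuracy $\varepsilon+2\Omega L\delta/\mu^2$ within $\lceil(2L\Omega/\mu)\log_2(R_0^2/\varepsilon)\rceil$ iterations. For $\Omega\geqslant1$, and under the assumptions of Corollary 1, Algorithm 1 already achieves this guarantee.

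**Remark 5.** With the last iterate as the output of a stage, as printed in [1], that assertion fails. Take $X=\mathbb R$, $d(x)=x^2/2$, $g(x)=x$ and
$$
\mu=L=\Omega=R_0=x_0=1,\qquad L_0=2,\qquad \varepsilon=\delta=0.1 .
$$
Recentering and rescaling do not change $V$. From $z=1$, the trial value $1$ gives $w=0$ and $z^+=1$. It passes (7) and ends the stage. If this value is carried over to the next stage, the trial value $1/2$ gives $w=-1$ and $z^+=3$, and is rejected because $8>5+\delta$. So every stage returns the point $1$. However, $V(0,1)=0.5$ exceeds the asserted bound $0.3$.

A different output repairs the method. Keep $d$ fixed, and carry the last accepted value $L_k$ from one stage to the next. Starting from $z_0=x_p$, run Universal Mirror Prox until $S=\sum_{k=0}^{n-1}1/L_{k+1}\geqslant1/\mu$. Let $x_{p+1}$ minimize over $X$ the function
$$
F(x)=V(x,z_n)+\sum_{k=0}^{n-1}\frac{\mu}{L_{k+1}}V(x,w_k).
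$$

**Theorem 2.** *Let $g$ satisfy (2) and (3), let $z_*$ solve (1), and let $L_0\leqslant2L$. Then each stage takes at most $\lceil2L/\mu\rceil$ iterations, and*
$$
V(z_*,x_p)\leqslant2^{-p}V(z_*,x_0)+\frac\delta\mu .
$$

*Proof.* As in Corollary 1, $L_k\leqslant2L$, which bounds the length of a stage. In the notation of Sect. 1, the point $z^+$ now minimizes $\psi_0=\psi-\mu V(\cdot,w)$. By (10) and (11),
$$
\psi_0(z_*)\leqslant MV(z_*,z)-\mu V(z_*,w),\qquad\psi_0(z^+)\geqslant-\delta .
$$
Hence (4) gives
$$
V(z_*,z^+)+\frac\mu M V(z_*,w)\leqslant V(z_*,z)+\frac\delta M .
$$
Summing over the stage, we obtain $F(z_*)\leqslant V(z_*,x_p)+\delta S$. Since $F\geqslant0$ and $F-(1+\mu S)d$ is affine, (4) also gives $(1+\mu S)V(z_*,x_{p+1})\leqslant F(z_*)$. Therefore
$$
V(z_*,x_{p+1})-\frac\delta\mu\leqslant\frac1{1+\mu S}\Big(V(z_*,x_p)-\frac\delta\mu\Big).
$$
Iterating this inequality and using $1+\mu S\geqslant2$ in every stage proves the claim. $\square$

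## Conclusion

The convergence estimate of [1] for the adaptive method without restarts follows from two bounds on the objective of the second proximal step. Relative strong monotonicity bounds its value at the solution from above, and the line search bounds its minimum from below. Inequality (4) turns the difference into a contraction of $V(z_*,z_k)-\delta/\mu$. The same two bounds give the estimates for the other methods without restarts in [1] and for a corrected restarted method.
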